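\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cover}{\mathrm{cover}}
\newcommand{\osc}{\mathrm{osc}}
\DeclareMathOperator*{\ave}{ave}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf\Large The Validity Threshold of Bootstrap Bands in\\ Total Variation Regularized Tensor-on-scalar Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when pointwise percentile bootstrap bands for total variation (TV) regularized tensor-on-scalar regression cover the true coefficient maps. On a region of radius $R$ where the maps are constant, the answer is governed by $\rho_R^2=\int(|\omega|^2+R^{-2})^{-1}d\mu(\omega)$, where $\mu$ is the spectral measure of the noise. With $n$ subjects, tuning parameter $\lambda$ and Gaussian resampling, the average shortfall in coverage is at most $C(\sqrt n\lambda/\rho_R)^{1/6}$. This finite-sample bound holds for every design and every stationary Gaussian noise, and $C$ depends only on the dimension of the image. An asymptotic version holds for resampling of subjects under non-Gaussian noise. The threshold $\rho_R$ is always sharp up to a factor $\sqrt{\log R}$, and it is sharp without this factor when $\rho_R$ grows like a power of $R$. For a mean image in white noise, the thresholds for curves, planar images and volumes have exact orders $\sqrt R$, $(\log R)^{3/4}$ and $1$. In particular, when $\sqrt n\lambda$ is fixed, the bands are valid far from edges in one and two dimensions. In three dimensions their coverage can be close to zero at any distance from the edges. We show how much widening repairs them.
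\end{abstract}

\section{Introduction}

Activity trackers and brain scanners produce a curve or an image for each subject of a study, and investigators want to know where this outcome is associated with covariates such as age or diagnosis. \citet{liu} proposed Total Variation Regularized Tensor-on-scalar Regression (TVTR), which fits a linear model at all voxels while penalizing the total variation of every subject's fitted mean. Their conclusions about physical activity are read from pointwise bands, formed from the $2.5\%$ and $97.5\%$ quantiles of bootstrap refits. They give no coverage guarantee, and for brain volumes they name computing time as the obstacle to using the same bands. We ask whether such bands contain the true coefficients.

One line of earlier research bounds the error of TV estimators, either in squared loss \citep{hr,swt,cg} or, recently, at single pixels \citep{zhang}; see also the pointwise formulas of \citet{cgh}. Error bounds do not calibrate an interval. A second line gives inference conditional on the selected segmentation, for contrasts between fitted pieces of one scalar signal \citep{hyun,chen}. A third builds intervals for image-on-scalar regression from linear spline estimators \citep{yu}. We know of no earlier coverage theorem for bootstrap bands around a TV estimate of an image, even without covariates.

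The difficulties are three-fold. First, the estimator is not differentiable at the truth, and for such estimators the bootstrap is typically inconsistent \citep{cl,fs}. Percentile intervals may survive this: their overcoverage has been reported in cube root problems \citep{lm,chg,gj}. We use the fact, which follows from two classical Gaussian inequalities, that they are conservative when the error is an odd function of the noise.

Secondly, the error of TVTR is not odd, because every edge of the true maps biases the fit around it. With several covariates the problem is vector valued, so the level sets and comparison principle of scalar TV are unavailable. We use an energy estimate, which shows that the error is odd up to a remainder of order $\lambda/R$ at distance $R$ from the edges.

Thirdly, a small remainder is not automatically harmless. TV fuses voxels, so the noise left in the fit can be smaller still. Our main technical result is an anti-concentration inequality that says when this cannot happen. It shows that, for $\sqrt n\lambda\ll\rho_R$, some band of spatial frequencies of the noise passes through the estimator almost unchanged.

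The competition between a boundary and bulk noise is the mechanism of \citet{im} for the random field Ising model, made rigorous by \citet{aw}. For planar spin systems without monotonicity, \citet{dhp} obtain bounds that decay as a power of $\log\log R$. In our problem convexity gives a power of $\log R$. In the scalar case, level sets of the TV estimator are Ising ground states \citep{chambolle}. We use this in Theorem~\ref{th:ising}, whose exponent $3/4$ and three-dimensional conclusion rest on theorems of \citet{dw} and \citet{imbrie}. The other results do not use the Ising model.

Section~\ref{sec:prep} fixes notation, and Section~\ref{sec:model} describes the model and the bands. Section~\ref{sec:theory} states the general results, and Section~\ref{sec:app} specializes them to curves, images and volumes. Section~\ref{sec:disc} discusses what remains open. Proofs are in the appendices.

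\section{Preparations}\label{sec:prep}

\subsection{Notations and Operations}
An image domain is a finite set $V\subset\bZ^d$ with nearest-neighbor edges. For an integer $R\ge1$, let $Q_R=\{-R,\dots,R\}^d$. A field $u$ assigns $u_v\in\bR^p$ to each voxel. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|u\|^2=\sum_v|u_v|^2$, and $\ave$ for an arithmetic mean. For an oriented edge $e=(v,v')$, let $\nabla_eu=u_v-u_{v'}$. The incidence operator $D$ is the adjoint of $\nabla$. The letter $C$ denotes positive constants that depend only on $d$.

\subsection{Vector-valued TV de-noising}
Let $N$ be a norm on $\bR^p$ with $N(w)\le|w|$, and let $\ell>0$. Define
\[
\cT_V(y)=\arg\min_u\ \tfrac12\|y-u\|^2+\ell\sum_{e\subset V}N(\nabla_eu).
\]
Then $u=\cT_V(y)$ if and only if
\begin{equation}\label{eq:kkt}
y-u=Dz\quad\text{for some $z$ with } z_e\in\ell\,\partial N(\nabla_eu).
\end{equation}
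In particular $|z_e|\le\ell$. The map $\cT_V$ is odd and commutes with adding a constant field. The residual $y-\cT_V(y)$ is the Euclidean projection of $y$ onto the convex set $\{Dz:z_e\in\ell\,\partial N(0)\}$.

We call $u$ a \emph{local solution} for $y$ on a finite set $Q$ if $y-u=Dz$ on $Q$, where $|z_e|\le\ell$ for all edges meeting $Q$ and $z_e\in\ell\,\partial N(\nabla_eu)$ for all edges inside $Q$. Thus $\cT_V(y)$ is a local solution on every $Q\subset V$.

\section{Model and Inference}\label{sec:model}

\subsection{Regression Model}
We observe
\[
Y_{iv}=x_i^T\gamma_v^*+\epsilon_{iv},\qquad i=1,\dots,n,\quad v\in V,
\]
where the design $X\in\bR^{n\times p}$ has rank $p$. The errors $\epsilon_i$ are independent copies of a centered field on $\bZ^d$ with
\[
E\,\epsilon_{iv}\epsilon_{iv'}=\int_{[-\pi,\pi]^d}e^{\mathrm i\,\omega\cdot(v-v')}\,d\mu(\omega).
\]
Here $\mu$ is any nonzero finite symmetric measure. White noise has a constant density, and a random intercept for each subject adds an atom at zero. Except where stated otherwise, $X$ is fixed and the errors are Gaussian. The TVTR estimator minimizes
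\begin{equation}\label{eq:P}
\frac12\sum_{i,v}(Y_{iv}-x_i^T\gamma_v)^2+\lambda\sum_i\sum_{e\subset V}|x_i^T\nabla_e\gamma|.\tag{P}
\end{equation}
Put
\begin{gather*}
\theta_v=(X^TX)^{1/2}\gamma_v,\qquad y_v=(X^TX)^{-1/2}X^TY_{\cdot v},\\
\ell=\sqrt n\,\lambda,\qquad N(w)=n^{-1/2}\|X(X^TX)^{-1/2}w\|_{\ell_1}.
\end{gather*}
Expanding the square in \eqref{eq:P} gives $\hat\theta=\cT_V(y)$. Moreover $y=\theta^*+\xi$, where the $p$ coordinates of $\xi$ are independent Gaussian fields with spectral measure $\mu$. The Cauchy--Schwarz inequality gives $N(w)\le|w|$. We write $\kappa=\min_{|w|=1}N(w)>0$.

\subsection{Algorithm}
Fix a contrast $a\ne0$ and integers $B,k\ge1$ with $\alpha=2k/(B+1)<1$. The band is computed in three steps.
\begin{enumerate}
\item Form $B$ resampled data sets.
\item Solve \eqref{eq:P} for each, with the same $\lambda$, to obtain $\hat\gamma^1,\dots,\hat\gamma^B$.
\item Let $I_v$ be the closed interval from the $k$th smallest to the $k$th largest of the numbers $a^T\hat\gamma_v^b$.
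\end{enumerate}
In \emph{subject resampling}, step 1 draws $n$ pairs $(x_i,Y_i)$ with replacement. In \emph{Gaussian resampling}, it replaces $y$ by $y+\xi^b$, where $\xi^1,\dots,\xi^B$ are independent copies of $\xi$. Our statements refer to Gaussian resampling unless they say otherwise.

Gaussian resampling needs no knowledge of $\mu$ when $n\ge p(B+1)$. Take $n\times p$ matrices $O_1,\dots,O_B$ whose columns together are orthonormal and orthogonal to those of $X$. Then $\xi_v^b=O_b^TY_{\cdot v}$ has exactly the required joint law.

The coverage and its shortfall are
\[
\cover_v=P(a^T\gamma_v^*\in I_v),\qquad S_v=(1-\alpha-\cover_v)_+ .
\]
In an average of the $S_v$, overcoverage at one voxel cannot offset undercoverage at another. Finally, we write $a^T\gamma_v=s_a\,c^T\theta_v$, where $s_a^2=a^T(X^TX)^{-1}a$ and $c$ is a unit vector.

\section{Theoretical Results}\label{sec:theory}

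We first introduce two quantities, one for the noise and one for the signal.

\begin{definition}[Scaling factors of the noise]
For $r\ge1$,
\[
\rho_r^2=\int\frac{d\mu(\omega)}{|\omega|^2+r^{-2}},\qquad
\bar\rho_r=\sum_{0\le j\le\log_2r}\frac{\rho_{r2^{-j}}}{\sqrt{j+1}}.
\]
\end{definition}

Since $\rho_r$ is increasing, $\rho_r\le\bar\rho_r\le C\rho_r\sqrt{\log(2r)}$. If $\rho_r\asymp r^H$ for some $H>0$, then $\bar\rho_r\asymp\rho_r$. For white noise, $\rho_r$ is an analogue of the inverse scaling factor in the oracle inequalities of \citet{hr} and \citet{liu}.

\begin{definition}[Local oscillation]
For $Q_{2R}\subset V$,
\[
\osc_R^2=\min_{\gamma\in\bR^p}\ \ave_{v\in Q_{2R}}|X(\gamma_v^*-\gamma)|^2 .
\]
\end{definition}

The window $Q_{2R}$ can be translated anywhere in the image, and nothing is assumed about $\gamma^*$ outside it. The following inequality is the key step.

\begin{lemma}[Anti-concentration]\label{lem:anti}
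Let $\xi$ have independent stationary Gaussian coordinates with mean zero and spectral measure $\mu$. For every finite $Q\subset\bZ^d$, every norm $N\le|\cdot|$, every unit vector $c$, and all $r\ge1$ and $t\ge0$,
\[
\ave_{v\in Q}P\{|c^T\cT_Q(\xi)_v|\le t\}\le C\{(\ell/\rho_r)^{1/3}+rt/\rho_r\}.
\]
\end{lemma}

The main result follows.

\begin{theorem}[Validity below the threshold]\label{th:main}
Let $Q_{2R}\subset V$.
\begin{enumerate}
\item[(a)] For every $\gamma^*$,
\[
\ave_{v\in Q_R}S_v\le C\left(\frac{\ell+R\,\osc_R}{\rho_R}\right)^{1/6}.
\]
\item[(b)] Suppose that $d\le2$ and that $\gamma^*$ is constant on $Q_{2R}$. Put $r=\sqrt R$ if $d=1$ and $r=\sqrt{\log(1+2R)}$ if $d=2$. Then $S_0\le C(\ell/\rho_r)^{1/6}$.
\item[(c)] Let $\Lambda>0$. If each $I_v$ is widened on both sides by $\Lambda s_a(\ell/R+\osc_R)$, the average shortfall on $Q_R$ is at most $C/\Lambda$, whatever the value of $\ell$.
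\end{enumerate}
\end{theorem}

\begin{remark}
The constants do not depend on $n$, $p$, $X$, $B$, $\mu$ or the size of the image. The proof uses nothing about the penalty except $N\le|\cdot|$, so it also covers the group fused lasso applied to $y$.
\end{remark}

Gaussian errors are not needed in large samples.

\begin{theorem}[Subject resampling]\label{th:efron}
Let $(x_i,\epsilon_i)$ be i.i.d.\ from a fixed law, with $x_i$ independent of $\epsilon_i$. Assume that $Ex_ix_i^T$ is nonsingular, $E|x_i|^4<\infty$ and $\sup_vE|\epsilon_{iv}|^3<\infty$. Fix $a$, $B$ and $k$, and let $V$, $\gamma^*$, $\lambda$ and $R$ depend on $n$. Suppose that $\gamma^*$ is constant on $Q_{2R}\subset V$ and that $R\le n^{1/(5d+7)}$. Under subject resampling, as $n\to\infty$:
\begin{enumerate}
\item[(a)] if $\ell/\rho_R\to0$, then $\ave_{v\in Q_R}S_v\to0$;
\item[(b)] if $d\le2$ and $\ell/\rho_r\to0$, with $r$ as in Theorem~\ref{th:main}(b), then $S_0\to0$.
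\end{enumerate}
\end{theorem}

The bound on $R$ restricts only the window used in the statement. The image and its constant regions may be arbitrarily large compared with $n$. Fits to rank-deficient resamples may be defined in any way.

\begin{theorem}[Failure above the threshold]\label{th:fail}
Let $V=Q_{4R}$. For every $X$, $a$, $\mu$ and $\ell$, there is a $\gamma^*$, constant on $Q_{2R}$ and zero elsewhere, such that
\[
\cover_v\le\frac{Cp}{\alpha\kappa}\cdot\frac{\bar\rho_R}{\ell}\qquad\text{for all }v\in Q_{2R}.
\]
This remains true after the intervals are widened by $\kappa s_a\ell/(CR)$.
\end{theorem}

So the order of the widening in Theorem~\ref{th:main}(c) cannot be reduced. Combining Theorems~\ref{th:main} and~\ref{th:fail} locates the threshold.

\begin{corollary}\label{cor:threshold}
Fix $\mu$, $p$ and $\alpha$, keep $\kappa$ bounded away from zero, and let $R\to\infty$. Consider the worst case over domains $V\supset Q_{2R}$ and maps that are constant on $Q_{2R}$. If $\ell/\rho_R\to0$, the average shortfall on $Q_R$ tends to zero. If $\ell/(\rho_R\sqrt{\log R})\to\infty$, the average coverage on $Q_R$ tends to zero. If $\rho_R\asymp R^H$ with $H>0$, the factor $\sqrt{\log R}$ can be deleted.
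\end{corollary}

Valid bands are useful only if they improve on voxel-wise least squares, whose intervals have length of order $s_a$.

\begin{proposition}[Length]\label{prop:length}
If $\gamma^*$ is constant on $Q_{2R}\subset V$, then for every $r\ge1$,
\[
\ave_{v\in Q_R}E\,\mathrm{length}(I_v)^2\le\frac{Cs_a^2}{\alpha}
\left\{p\,\mu(|\omega|\le1/r)+p\rho_r^2\exp\left(-\frac{\kappa^2\ell^2}{Cp\rho_r^2}\right)+\frac{\ell^2}{R^2}\right\}.
\]
\end{proposition}

\begin{remark}
In the setting of Corollary~\ref{cor:threshold}, suppose that $\mu\{0\}=0$ and $\rho_R\to\infty$. Then every choice with $\ell\to\infty$ and $\ell=o(\rho_R)$ gives valid bands of length $o(s_a)$. For curves in white noise, take $r$ to be a small multiple of $\ell^2/\log\ell$. The length is then $O(s_a\sqrt{\log\ell}/\ell)$. As $\ell$ approaches $\sqrt R$, this comes within a logarithmic factor of the length $s_a/\sqrt R$ available to someone who knows the region.
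\end{remark}

\section{Application to Curves, Images and Volumes}\label{sec:app}

Table~\ref{tab} evaluates the threshold for common noise models. White noise in dimension $d\ge2$ is a case where the general bounds differ by a logarithm. We close this gap for the estimation of a mean image.

\begin{theorem}[Exact thresholds in white noise]\label{th:ising}
Let $p=1$ and $x_i=1$, and let the errors be i.i.d.\ $\mathcal N(0,\sigma^2)$. Put $t_1(R)=\sqrt R$, $t_2(R)=(\log R)^{3/4}$, and $t_d(R)=1$ for $d\ge3$. Let $\cover^*$ be the infimum of $\cover_0$ over domains $V\supset Q_{2R}$ and maps constant on $Q_{2R}$. Fix $\alpha$ and let $R\to\infty$.
\begin{enumerate}
\item[(a)] If $\ell/(\sigma t_d(R))\to0$, then $\liminf\cover^*\ge1-\alpha$.
\item[(b)] If $\ell/(\sigma t_d(R))\to\infty$, then $\cover^*\to0$.
\item[(c)] If $d\ge3$, then $\cover^*\le C\sigma^2/(\alpha\ell^2)$ for every $R$.
\end{enumerate}
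Parts (b) and (c) also hold for subject resampling, for every $n$. They are witnessed by $\gamma^*=h\mathbf 1_{Q_{2R}}$ with $h$ large.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Order of the validity threshold for $\ell=\sqrt n\lambda$ under Gaussian resampling}\label{tab}
\begin{tabular}{llll}
\toprule
Noise & Dimension & Threshold & Exact order proved for\\
\midrule
white & $1$ & $R^{1/2}$ & every design\\
white & $2$ & $(\log R)^{3/4}$ & a mean image\\
white & $\ge3$ & $1$ & a mean image\\
density $|\omega|^{-\beta}$, $d-2<\beta<d$ & any & $R^{(\beta+2-d)/2}$ & every design\\
with a random intercept & any & $R$ & every design\\
\bottomrule
\end{tabular}
\end{table}

Consider white noise and a fixed value of $\sqrt n\lambda$. By Theorem~\ref{th:efron}(b), the subject bootstrap for curves and planar images is asymptotically valid at every voxel whose distance from the edges and from the image border tends to infinity. By Theorem~\ref{th:ising}(c), this is false for volumes, even when the jump is strong. More computing power would therefore not be enough to carry the bands of \citet{liu} over to three dimensions. One also needs little smoothing, sufficiently long-range correlation, or the widening of Theorem~\ref{th:main}(c).

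Oracle inequalities such as that of \citet{hr} take $\ell$ of order $\rho_R\sqrt{\log R}$ on an image of side comparable to $R$. This exceeds the white-noise threshold in every dimension.

\section{Conclusion and Discussion}\label{sec:disc}

We have found the amount of TV smoothing under which percentile bootstrap bands keep their coverage. It is set by the low-frequency content of the noise and by the distance to the nearest edge.

Several questions remain. For general designs, a gap of at most $\sqrt{\log R}$ is left when $\rho_R$ does not grow like a power. Beyond Theorems~\ref{th:main}(b), \ref{th:efron}(b) and~\ref{th:ising}(a), validity is proved at most voxels of a window and not at each one. We have not optimized the exponent $1/6$ or the window size in Theorem~\ref{th:efron}. All guarantees are pointwise, take $\lambda$ to be nonrandom, and say nothing about voxels adjacent to a jump.

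\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

{\small
\begin{thebibliography}{99}
\bibitem[Aizenman and Wehr(1990)]{aw} Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130, 489--528.
\bibitem[Bakry and Ledoux(1996)]{bl} Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 259--281.
\bibitem[Borell(1975)]{borell} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\bibitem[Chakraborty and Ghosal(2021)]{chg} Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. \emph{Ann. Statist.} 49.
\bibitem[Chambolle(2005)]{chambolle} Chambolle, A. (2005). Total variation minimization and a class of binary MRF models. \emph{EMMCVPR}.
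\bibitem[Chatterjee and Lahiri(2010)]{cl} Chatterjee, A. and Lahiri, S. N. (2010). Asymptotic properties of the residual bootstrap for Lasso estimators. \emph{Proc. Amer. Math. Soc.} 138.
\bibitem[Chatterjee and Ghoshal(2026)]{cgh} Chatterjee, S. and Ghoshal, D. (2026). Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.
\bibitem[Chatterjee and Goswami(2021)]{cg} Chatterjee, S. and Goswami, S. (2021). New risk bounds for 2D total variation denoising. \emph{IEEE Trans. Inform. Theory} 67.
\bibitem[Chen et al.(2023)]{chen} Chen, Y., Jewell, S. and Witten, D. (2023). More powerful selective inference for the graph fused lasso. \emph{J. Comput. Graph. Statist.} 32.
\bibitem[Dario et al.(2024)]{dhp} Dario, P., Harel, M. and Peled, R. (2024). Quantitative disorder effects in low-dimensional spin systems. \emph{Comm. Math. Phys.}; arXiv:2101.01711.
\bibitem[Ding and Wirth(2023)]{dw} Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.} 172.
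\bibitem[Ding and Zhuang(2024)]{dz} Ding, J. and Zhuang, Z. (2024). Long range order for random field Ising and Potts models. \emph{Comm. Pure Appl. Math.} 77; arXiv:2110.04531.
\bibitem[Fang and Santos(2019)]{fs} Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. \emph{Rev. Econ. Stud.} 86.
\bibitem[Groeneboom and Jongbloed(2023)]{gj} Groeneboom, P. and Jongbloed, G. (2023). Credible intervals and bootstrap confidence intervals in monotone regression. arXiv:2307.16168.
\bibitem[H\"utter and Rigollet(2016)]{hr} H\"utter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. \emph{COLT}.
\bibitem[Hyun et al.(2018)]{hyun} Hyun, S., G'Sell, M. and Tibshirani, R. J. (2018). Exact post-selection inference for the generalized lasso path. \emph{Electron. J. Stat.} 12.
\bibitem[Imbrie(1985)]{imbrie} Imbrie, J. Z. (1985). The ground state of the three-dimensional random-field Ising model. \emph{Comm. Math. Phys.} 98, 145--176.
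\bibitem[Imry and Ma(1975)]{im} Imry, Y. and Ma, S.-K. (1975). Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} 35, 1399.
\bibitem[L\'eger and MacGibbon(2006)]{lm} L\'eger, C. and MacGibbon, B. (2006). On the bootstrap in cube root asymptotics. \emph{Canad. J. Statist.} 34.
\bibitem[Liu et al.(2017)]{liu} Liu, Y., Yan, B., Merikangas, K. and Shou, H. (2017). Total variation regularized tensor-on-scalar regression. arXiv:1703.05264.
\bibitem[Pollard(2002)]{pollard} Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.
\bibitem[Sadhanala et al.(2016)]{swt} Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J. (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. \emph{NeurIPS}.
\bibitem[Yu et al.(2021)]{yu} Yu, S., Wang, G., Wang, L. and Yang, L. (2021). Multivariate spline estimation and inference for image-on-scalar regression. arXiv:2106.01431.
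\bibitem[Zhang(2026)]{zhang} Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
\end{thebibliography}}

\appendix
\section{Proofs in Section~\ref{sec:theory}}

\subsection{Two auxiliary lemmas}

The first lemma is a discrete inequality of Caccioppoli type.

\begin{lemma}[Locality]\label{lem:local}
Let $u,u'$ be local solutions on $Q$ for $y,y'$, and let $\eta\ge0$ vanish outside $Q$. Then
\[
\|\eta(u-u')\|\le\|\eta(y-y')\|+4\sqrt{2d}\,\ell\,\|\nabla\eta\|.
\]
\end{lemma}

\begin{proof}
Put $\delta=u-u'$ on $Q$ and $\delta=0$ elsewhere. Multiplying the difference of the two equations by $\eta^2\delta$ gives
\[
\|\eta\delta\|^2=\langle\eta^2\delta,y-y'\rangle-\sum_e\langle\nabla_e(\eta^2\delta),z_e-z'_e\rangle .
\]
Orient $e=(v,v')$ so that $\eta_v\ge\eta_{v'}$, and write
\[
\nabla_e(\eta^2\delta)=\eta_{v'}^2\nabla_e\delta+(\eta_v^2-\eta_{v'}^2)\delta_v .
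\]
The first term has nonnegative inner product with $z_e-z'_e$: either $\eta_{v'}=0$, or $e$ lies inside $Q$ and $\partial N$ is monotone. The inner product with the second term is at most $4\ell\eta_v|\delta_v||\nabla_e\eta|$ in absolute value. Each voxel has $2d$ edges, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

We use two cutoffs on $Q_{2R}$. The choice $\eta_v=\min\{1,(2-|v|_\infty/R)_+\}$ gives
\begin{equation}\label{eq:ave}
\ave_{v\in Q_R}|u_v-u'_v|^2\le C\ave_{v\in Q_{2R}}|y_v-y'_v|^2+C\ell^2/R^2 .
\end{equation}
For $d=1$ take $\eta_v=(1-|v|/(2R))_+$, and for $d=2$ take $\eta_v=(1-\log(1+|v|_\infty)/\log(1+2R))_+$. Both satisfy $\eta_0=1$ and $\|\nabla\eta\|\le C/r$, with $r$ as in Theorem~\ref{th:main}(b). Hence
\begin{equation}\label{eq:point}
|u_0-u'_0|\le C\ell/r\qquad\text{if $d\le2$ and $y=y'$ on $Q_{2R}$.}
\end{equation}

The second lemma combines the gradient bound of \citet{bl} with the Gaussian isoperimetric inequality \citep{borell}. We use the latter in this form: if $h$ is $1$-Lipschitz, $\xi$ is standard Gaussian and $P(h(\xi)\le0)\ge1/2$, then $P(h(\xi)>s)\le1-\Phi(s)$ for $s\ge0$.

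\begin{lemma}[Nearly odd statistics]\label{lem:odd}
Let $\xi,\xi^1,\dots,\xi^B$ be i.i.d.\ centered Gaussian vectors, let $g$ be odd and measurable, and put $g^b=g(\xi+\xi^b)$. Let $\Delta^1,\dots,\Delta^B$ be any random variables, with order statistics $\Delta_{(j)}$, and let $\tau\ge0$. Call $b$ \emph{bad} if either $g^b\le0$ and $\Delta^b>\tau$, or $g^b\ge0$ and $\Delta^b<-\tau$. If each index is bad with probability at most $q$, then
\[
P\{0\notin[\Delta_{(k)}-\tau,\ \Delta_{(B+1-k)}+\tau]\}\le\frac{2k}{B+1}+3\sqrt q .
\]
\end{lemma}

\begin{proof}
Let $F_m$ be the event that fewer than $m$ of the $g^b$ are $\le0$, or fewer than $m$ are $\ge0$. We claim that $P(F_m)\le2m/(B+1)$. We may assume that $2m\le B+1$ and, after composing $g$ with a linear map, that $\xi$ is standard Gaussian.

Put $f=\mathbf 1\{g<0\}+\frac12\mathbf 1\{g=0\}$, $U(x)=Ef(x+\xi^1)\in(0,1)$ and $h=\Phi^{-1}(U)$. Since $f(-x)=1-f(x)$, the function $h$ is odd. For a unit vector $w$,
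\[
\partial_wU(x)=E[(w^T\xi^1)f(x+\xi^1)]\le\Phi'(h(x)),
\]
because among $[0,1]$-valued functions of given mean the expectation is largest for the indicator of a half-space. So $h$ is $1$-Lipschitz. By isoperimetry, $|U(\xi)-\frac12|$ is stochastically no larger than $|U_0-\frac12|$, where $U_0$ is uniform on $[0,1]$.

Give each zero among the $g^b$ an independent fair sign. Conditionally on $\xi$, the number of negative signs is $\mathrm{Bin}(B,U(\xi))$. Thus $P(F_m)\le E\psi(U(\xi))$, where
\[
\psi(u)=P\{\mathrm{Bin}(B,u)<m\}+P\{\mathrm{Bin}(B,u)>B-m\}.
\]
This function is symmetric about $1/2$. Its derivative is a positive multiple of $u^{B-m}(1-u)^{m-1}-u^{m-1}(1-u)^{B-m}$, which is nonnegative for $u\ge1/2$. Hence $P(F_m)\le E\psi(U_0)=2m/(B+1)$.

Now put $j=\lfloor(B+1)\sqrt q\rfloor$. If the interval misses $0$ and at most $j$ indices are bad, then $F_{k+j}$ occurs. By Markov's inequality, more than $j$ indices are bad with probability at most $Bq/(j+1)\le\sqrt q$. Adding the two bounds proves the lemma.
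\end{proof}

When $\tau=0$, for every $t\ge0$ we may take
\begin{equation}\label{eq:bad}
q=\max_bP(|\Delta^b-g^b|>t)+P(|g^1|\le t).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:anti}}

\emph{Step 1: frequency bands.} Choose $J$ with $2^J\le r<2^{J+1}$. Partition the frequencies into
\[
\Omega_j=\{2^{-j-1}<|\omega|/(\pi\sqrt d)\le2^{-j}\}\quad(0\le j<J),\qquad
\Omega_J=\{|\omega|/(\pi\sqrt d)\le2^{-J}\}.
\]
Put $m_j=\mu(\Omega_j)$ and discard the indices with $m_j=0$. Then
\begin{equation}\label{eq:weights}
\sum_j4^jm_j\ge\rho_r^2/4 .
\end{equation}
We can realize $c^T\xi=\sum_j\phi_j$, where $\phi_j$ is a centered stationary Gaussian field whose spectral measure is $\mu$ restricted to $\Omega_j$. These fields are independent of each other and of the part of $\xi$ orthogonal to $c$. They satisfy $E\phi_{jv}^2=m_j$ and $E(\nabla_e\phi_j)^2\le C4^{-j}m_j$.

\emph{Step 2: some band is nearly uncorrelated with the residual.} Let $\Pi(y)=y-\cT_Q(y)$. By \eqref{eq:kkt}, $\Pi(\xi)=Dz$ with $|z_e|\le\ell$. Taking the $z$ of least norm makes it measurable. Put
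\[
z_e^j=E[c^Tz_e\mid\phi_j]-E\,c^Tz_e .
\]
By independence, these are the projections of $c^Tz_e$ onto mutually orthogonal subspaces of $L^2$. Therefore $\sum_jE\|z^j\|^2\le d|Q|\ell^2$. Define
\[
\delta_j=\frac{E\langle\phi_jc,\Pi(\xi)\rangle}{m_j|Q|}=\frac{E\langle\nabla\phi_j,z^j\rangle}{m_j|Q|}.
\]
The Cauchy--Schwarz inequality gives $4^jm_j\delta_j^2\le CE\|z^j\|^2/|Q|$. Since also $\sum_j4^j\le2r^2$,
\[
\sum_j4^jm_j\left(\frac{\delta_j^2}{\ell^2}+\frac1{r^2m_j}\right)\le C .
\]
Comparing with \eqref{eq:weights}, we find an index $j$ with
\begin{equation}\label{eq:good}
\delta_j\le C\ell/\rho_r,\qquad m_j^{-1/2}\le Cr/\rho_r .
\end{equation}

\emph{Step 3: this band passes through the estimator.} Obtain $\xi'$ from $\xi$ by replacing $\phi_j$ with an independent copy $\phi_j'$. Since $\Pi$ is the projection onto a convex set,
\[
\|\Pi(\xi)-\Pi(\xi')\|^2\le\langle\Pi(\xi)-\Pi(\xi'),(\phi_j-\phi_j')c\rangle .
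\]
The cross terms have mean zero, so the right side has mean $2\delta_jm_j|Q|$. Now write
\[
c^T\cT_Q(\xi)_v=\phi_{jv}+\{c^T\xi_v-\phi_{jv}-c^T\Pi(\xi')_v\}+c^T\{\Pi(\xi')-\Pi(\xi)\}_v .
\]
The second term is independent of the first, so their sum has density at most $(2\pi m_j)^{-1/2}$. Apply Chebyshev's inequality to the third term at level $s\sqrt{m_j}$. This gives
\[
\ave_{v\in Q}P\{|c^T\cT_Q(\xi)_v|\le t\}\le t\,m_j^{-1/2}+s+2\delta_j/s^2 .
\]
Take $s=(\ell/\rho_r)^{1/3}$ and use \eqref{eq:good}.\qed

\subsection{Proof of Theorem~\ref{th:main}}

Put $Q=Q_{2R}$ and
\[
\Delta_v^b=c^T(\hat\theta_v^b-\theta_v^*),\qquad g_v^b=c^T\cT_Q(\xi+\xi^b)_v .
\]
The latter is an odd function of $\xi+\xi^b$, so Lemma~\ref{lem:odd} applies at each voxel. Let $\bar\theta$ be the mean of $\theta^*$ over $Q$. Then $\hat\theta^b-\bar\theta$ is a local solution on $Q$ for $\theta^*-\bar\theta+\xi+\xi^b$, and $\ave_Q|\theta_v^*-\bar\theta|^2=\osc_R^2$. By \eqref{eq:ave}, for every realization of the noise,
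\begin{equation}\label{eq:close}
\ave_{v\in Q_R}|\Delta_v^b-g_v^b|^2\le C(\ell/R+\osc_R)^2 .
\end{equation}

(a) Put $\varepsilon=(\ell+R\,\osc_R)/\rho_R$. We may assume that $\varepsilon\le1$. Let $q_v$ be given by \eqref{eq:bad} with $t=\varepsilon^{1/2}\rho_R/R$. The probabilities there do not depend on $b$. By \eqref{eq:close} and Lemma~\ref{lem:anti}, applied with spectral measure $2\mu$ and $r=R$,
\[
\ave_{v\in Q_R}q_v\le C(\varepsilon+\varepsilon^{1/3}+\varepsilon^{1/2}).
\]
Lemma~\ref{lem:odd} gives $S_v\le3\sqrt{q_v}$, and Jensen's inequality proves (a).

(b) For $v\in Q$, the variable $c^T\cT_{v+Q}(\xi+\xi^b)_v$ has the law of $g_0^b$. By \eqref{eq:point}, it is within $C\ell/r$ of $c^T\cT_{Q_{4R}}(\xi+\xi^b)_v$. Averaging over $v\in Q$ and applying Lemma~\ref{lem:anti} on $Q_{4R}$ yields
\begin{equation}\label{eq:antipoint}
P(|g_0^b|\le t)\le C\{(\ell/\rho_r)^{1/3}+(rt+\ell)/\rho_r\}.
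\end{equation}
Also $|\Delta_0^b-g_0^b|\le C\ell/r$ by \eqref{eq:point}. Take $t$ equal to this bound in \eqref{eq:bad}, and apply Lemma~\ref{lem:odd}.

(c) Take $\tau=\Lambda(\ell/R+\osc_R)$ in Lemma~\ref{lem:odd}. A bad index has $|\Delta_v^b-g_v^b|>\tau$. By \eqref{eq:close}, the average probability of this event is at most $C/\Lambda^2$.\qed

\subsection{Proof of Theorem~\ref{th:efron}}

After a linear change of covariates and a rescaling of $a$, we may assume that $Ex_ix_i^T=I$ and $|a|=1$. In this proof $c=a$, $Q=Q_{2R}$, and $\cT_Q$ uses the norm $N(w)=E|x_i^Tw|\le|w|$. Let $W_{ib}$ count the copies of subject $i$ in resample $b$, and put
\[
A^b=\frac1n\sum_iW_{ib}x_ix_i^T,\quad
N^b(w)=\frac1n\sum_iW_{ib}|x_i^Tw|,\quad
\zeta_v^b=\frac1{\sqrt n}\sum_iW_{ib}x_i\epsilon_{iv}.
\]
If resample $b$ is fitted on $Q$ alone, then $\sqrt n$ times its error is
\[
u^b=\arg\min_u\ \frac12\sum_{v\in Q}u_v^TA^bu_v-\langle\zeta^b,u\rangle+\ell\sum_{e\subset Q}N^b(\nabla_eu).
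\]
There is a $\delta=O_P(n^{-1/2})$ such that $\|A^b-I\|_{\rm op}\le\delta$ and $|N^b-N|\le\delta N$ for all $b$. For $A^b$ this follows from Chebyshev's inequality. For $N^b$ it follows from symmetrization and contraction, applied to the sample and then conditionally to the resample. We work on the event $\delta\le1/2$.

Each resample is itself a data set of size $n$, to which the normalization of Section~\ref{sec:model} applies. So \eqref{eq:ave} and \eqref{eq:point} give
\begin{equation}\label{eq:efronlocal}
\ave_{v\in Q_R}|\sqrt n(\hat\gamma_v^b-\gamma_v^*)-u_v^b|^2\le\frac{C\ell^2}{R^2},\qquad
|\sqrt n(\hat\gamma_0^b-\gamma_0^*)-u_0^b|\le\frac{C\ell}r\quad(d\le2).
\end{equation}

Next we use Yurinskii's coupling \citep[Chapter 10]{pollard}. Consider a sum of independent centered vectors in $\bR^m$ whose third absolute moments add up to $M_3$. For each $s>0$, the sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3s$ with probability at most a universal constant times $\chi(1+|\log\chi|/m)$, where $\chi=mM_3s^{-3}$.

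Apply this to $(\zeta_v^b)_{b\le B,v\in Q}$, conditionally on the covariates and the counts. Here $m=pB|Q|$ and $M_3=O_P(R^{3d/2}n^{-1/2})$, so the distance is $O_P(R^{5d/6}n^{-1/6})$. The conditional covariance is the Kronecker product of the spatial covariance with
\[
G_n=\Big(\frac1n\sum_iW_{ib}W_{ib'}x_ix_i^T\Big)_{b,b'}=G+O_P(n^{-1/2}),\qquad
G=(I_B+\mathbf 1\mathbf 1^T)\otimes I_p .
\]
Multiplying the Gaussian vector at each voxel by $G^{1/2}G_n^{-1/2}$ moves it by $O_P(R^{d/2}n^{-1/2})$ and gives it the law of $(\xi+\xi^b)_b$. On a suitable probability space, therefore,
\[
\max_b\|\zeta^b-\xi-\xi^b\|=O_P(R^{5d/6}n^{-1/6}).
\]

We now compare $u^b$ with $\cT_Q(\zeta^b)$, which minimizes the same objective with $I,N$ in place of $A^b,N^b$. Each objective is nonpositive at its minimizer. Hence both minimizers satisfy $\|u\|^2+\ell\sum_eN(\nabla_eu)\le C\|\zeta^b\|^2$, and at these two points the objectives differ by at most $C\delta\|\zeta^b\|^2$. Strong convexity gives
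\[
\|u^b-\cT_Q(\zeta^b)\|\le C\sqrt\delta\,\|\zeta^b\|=O_P(R^{d/2}n^{-1/4}).
\]
Since $\cT_Q$ is $1$-Lipschitz and $R\le n^{1/(5d+7)}$,
\begin{equation}\label{eq:couple}
\max_b\|u^b-\cT_Q(\xi+\xi^b)\|=o_P(1/R).
\end{equation}

For (a), note that $\rho_R\ge\rho_1>0$. We can thus choose $t=o(\rho_R/R)$ so that $\ell/R=o(t)$ and the error in \eqref{eq:couple} is $o_P(t)$. Take $\Delta_v^b=\sqrt n\,a^T(\hat\gamma_v^b-\gamma_v^*)$ and $g_v^b=a^T\cT_Q(\xi+\xi^b)_v$. By \eqref{eq:efronlocal} and Lemma~\ref{lem:anti}, the average of \eqref{eq:bad} over $Q_R$ tends to zero. Lemma~\ref{lem:odd} proves (a). For (b), replace $R$ by $r\le2R$ in the choice of $t$, and use \eqref{eq:antipoint}.\qed

\subsection{Proof of Theorem~\ref{th:fail}}

We first write any scalar field $f$ on $V=Q_{4R}$, less its mean $\bar f$, as $D\zeta$. Let $M_i$ average over the $i$th coordinate, and put $f_i=(I-M_i)M_{i-1}\cdots M_1f$. Then $f-\bar f=\sum_if_i$. On the edge from $v$ to its successor in direction $i$, define
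\[
\zeta_i(v)=\sum_{s=-4R}^{v_i}f_i(v_1,\dots,v_{i-1},s,v_{i+1},\dots,v_d).
\]
This vanishes when $v_i=4R$. Hence $D\zeta=f-\bar f$, and $|\zeta_i(v)|\le CR\max|f|$.

Suppose that $f(v)=e^{\mathrm i\,\omega\cdot v}$ with $|\omega_1|=|\omega|_\infty$, and put $L=\min(R,1/|\omega|)$. Summing a geometric series gives $|M_1f|\le CL/R$ and $|\zeta_1|\le CL$. It follows that $|\bar f|\le CL/R$ and $|\zeta_i|\le CL$ for all $i$. A unit step in direction $i$ changes $\zeta_i$ by at most $2$. A unit step in another direction changes it by at most $|\omega||\zeta_i|\le C$. Therefore
\[
|\zeta_i(v)-\zeta_i(v')|\le C\min(|v-v'|,L).
\]

Split each coordinate of $\xi+\xi^b$ into $d$ stationary fields, according to the first index at which $|\omega_i|$ is largest. Apply the construction to each field with that direction taken first. Integrating the preceding bounds against $2\mu$ shows that its spatial mean has standard deviation at most $C\rho_R/R$. It also shows that the Gaussian process $\zeta_i$ has increments with standard deviation at most $C\rho_{\min(|v-v'|,R)}$.

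Let $J=\lfloor\log_2R\rfloor$, put $\varrho_j=\rho_{R2^{-j}}$ for $j\le J$, and put $\varrho_{J+1}=0$. In the canonical metric of $\zeta_i$, the set $V$ is covered by $C2^{jd}$ balls of radius $C\varrho_j$, and it has at most $C2^{Jd}$ points. Dudley's entropy bound and summation by parts give
\[
E\max_v|\zeta_i(v)|\le C\sum_{j=0}^J(\varrho_j-\varrho_{j+1})\sqrt{j+1}\le C\bar\rho_R .
\]
Adding up the fields, we obtain $\xi+\xi^b=\bar\xi+D\zeta$, where $\bar\xi$ is constant, $E\max_e|\zeta_e|\le Cp\bar\rho_R$ and $E|c^T\bar\xi|\le C\rho_R/R$.

Now let $\theta^*=hc\,\mathbf 1_{Q_{2R}}$ with $h=\kappa\ell/(C_0R)$, and let $\bar\theta$ be its mean over $V$. For $C_0=C_0(d)$ large, $\theta^*-\bar\theta=D\zeta'$ with $|\zeta'_e|\le\kappa\ell/2$. The set $\ell\,\partial N(0)$ contains the Euclidean ball of radius $\kappa\ell$. So on the event $\max_e|\zeta_e|\le\kappa\ell/2$, condition \eqref{eq:kkt} shows that $\hat\theta^b=\bar\theta+\bar\xi$. Since $|Q_{2R}|/|Q_{4R}|\le5/9$, on this event
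\[
c^T(\hat\theta_v^b-\theta_v^*)\le-0.4h+c^T\bar\xi\qquad(v\in Q_{2R}).
\]
By Markov's inequality, $c^T(\hat\theta_v^b-\theta_v^*)\ge-0.2h$ with probability at most $Cp\bar\rho_R/(\kappa\ell)$. Coverage, even after widening by $0.2hs_a$, requires this event for at least $k$ indices $b$. Apply Markov's inequality again and use $B/k\le2/\alpha$.\qed

\subsection{Proof of Proposition~\ref{prop:length}}

Split $\xi+\xi^b$ into its parts with $|\omega|\le1/r$ and $|\omega|>1/r$. The symbol of the lattice Laplacian $D\nabla$ is at least $4|\omega|^2/\pi^2$. Applying $\nabla(D\nabla)^{-1}$ to the second part expresses it as $D\zeta$, where $\zeta$ is a centered Gaussian field with $E|\zeta_e|^2\le Cp\rho_r^2$.

Put $z'_e=\zeta_e\mathbf 1\{|\zeta_e|\le\kappa\ell\}$. The zero field is a local solution for $Dz'$ on $Q_{2R}$, and $\hat\theta^b-\theta^*$ is a local solution for $\xi+\xi^b$. By \eqref{eq:ave},
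\[
\ave_{v\in Q_R}E|\hat\theta_v^b-\theta_v^*|^2\le
C\Big\{p\,\mu(|\omega|\le1/r)+\max_eE\big[|\zeta_e|^2\mathbf 1\{|\zeta_e|>\kappa\ell\}\big]+\ell^2/R^2\Big\}.
\]
The Gaussian tail bound turns the middle term into the one stated. Finally, with $\Delta_v^b=c^T(\hat\theta_v^b-\theta_v^*)$, the length of $I_v$ is at most $s_a$ times the negative part of the $k$th smallest $\Delta_v^b$ plus $s_a$ times the positive part of the $k$th largest. Its square is therefore at most $(2s_a^2/k)\sum_b(\Delta_v^b)^2$.\qed

\section{Proofs in Section~\ref{sec:app}}

\subsection{Ground states}
Let $Q=Q_{2R}$, and let $\zeta_v$ be i.i.d.\ $\mathcal N(0,s^2\ell^2)$. For $A\subset Q$ and a scalar field $f$, put
\[
F_f(A)=\sum_{v\in A}(\zeta_v+f_v)-\ell\,|\partial A|,
\]
where $\partial A$ is the set of edges between $A$ and $Q\setminus A$. Let $\nu_v$ count the neighbors of $v$ outside $Q$. The almost surely unique maximizers $A^\pm$ of $F_{\pm\ell\nu}$ are the sets of plus spins in the ground states of the random field Ising model, with disorder strength $s$ and $\pm$ boundary conditions. They satisfy $A^-\subset A^+$. The boundary influence
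\[
\pi(R,s)=P(0\in A^+\setminus A^-)
\]
is nonincreasing in $R$, and symmetry gives $P(0\in A^-)=(1-\pi(R,s))/2$. We use two published results.
\begin{itemize}
\item Let $d=2$ and $\delta\in(0,1)$. There is a $C_\delta$ such that, for all sufficiently small $s$, we have $\pi(R,s)\le\delta$ when $\log(2R)\ge C_\delta s^{-4/3}$, and $\pi(R,s)\ge1-\delta$ when $\log(2R)\le s^{-4/3}/C_\delta$ \citep{dw}.
\item Let $d\ge3$. There is a $c_d>0$ such that $1-\pi(R,s)\le2e^{-c_d/s^2}$ for all $s\le c_d$ and all $R$ (\citealp{imbrie}; in this form, \citealp[Theorem 1.1]{dz}). In particular, $1-\pi(R,s)\le Cs^2$ for all $s$.
\end{itemize}

We also need three elementary facts.
\begin{itemize}
\item In any dimension, $\pi(R,s)\le P(|\zeta_0|\le2d\ell)\le C/s$. Indeed, when $|\zeta_0|>2d\ell$, the sign of $\zeta_0$ decides whether $0\in A^\pm$.
\item If $d=1$ and $s\sqrt R\to0$, then $\pi(R,s)\to1$. Indeed, with probability tending to one, every interval has $\sum\zeta_v<2\ell$, and then $A^-$ is empty.
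\item If $d=1$ and $s\sqrt R\to\infty$ as $R\to\infty$, then $\pi(R,s)\to0$. Indeed, with probability tending to one, each side of the origin contains an interval with $\sum\zeta_v>2\ell$. The set $A^-$ meets both intervals, since adding either one would otherwise increase the objective. So $A^-$ and $A^+$ share a point on each side of the origin, and by uniqueness they agree between these points.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:ising}}
Here $N=|\cdot|$, and we may take $c=1$. Let $u$ be any local solution for $\zeta$ on $Q$. Moving the terms from the exterior edges into a field $f$, we have $\zeta+f=u+Dz$, where $z$ is supported inside $Q$ and $|f_v|\le\ell\nu_v$. Summing over $A$ gives $F_f(A)\le\sum_v(u_v)_+$. Equality holds for $A=\{u>0\}$ and for $A=\{u\ge0\}$, so both sets maximize $F_f$.

If $A$ maximizes $F_f$, then submodularity of $|\partial A|$ gives
\[
F_{\ell\nu}(A\cup A^+)-F_{\ell\nu}(A^+)\ge F_f(A)-F_f(A\cap A^+)\ge0 .
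\]
By uniqueness $A\subset A^+$, and similarly $A^-\subset A$. Consequently
\begin{equation}\label{eq:sandwich}
A^-\subset\{u>0\}\subset\{u\ge0\}\subset A^+ .
\end{equation}

(a) Take $\zeta=\xi+\xi^b$, so that $s=\sqrt2\sigma/\ell$. Both $\hat\theta^b-\theta^*$ and $\cT_Q(\zeta)$ are local solutions. By \eqref{eq:sandwich}, they have the same strict sign at the origin except with probability $\pi(R,s)$. Lemma~\ref{lem:odd} gives $S_0\le3\sqrt{\pi(R,s)}$. For $d\ne2$, this tends to zero by the elementary facts. For $d=2$, fix $\delta>0$. If $s$ is below the constant required by \citet{dw}, then eventually $S_0\le3\sqrt\delta$. Otherwise $\ell/\sigma$ is bounded, and Theorem~\ref{th:main}(b) gives $S_0\to0$ because $\rho_r/\sigma\to\infty$.

(b) and (c). Take $V=Q_{4R}$ and $\gamma^*=h\mathbf 1_Q$. By \eqref{eq:kkt}, each fitted value is within $2d\ell$ of its datum. So, with probability tending to one as $h\to\infty$, the fit decreases strictly along every edge leaving $Q$. On that event $f=-\ell\nu$, and $\{v\in Q:\hat\theta_v^b\ge\theta_v^*\}=A^-$. Coverage requires at least $k$ replicates with $\hat\theta_0^b\ge\theta_0^*$. Markov's inequality gives
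\[
\limsup_{h\to\infty}\cover_0\le\frac Bk\cdot\frac{1-\pi(R,s)}2\le\frac{1-\pi(R,s)}\alpha .
\]
The stated bounds on $\pi$ prove (b) and (c) for Gaussian resampling.

Under subject resampling, condition on the counts $W_{ib}$. Replicate $b$ is then $\cT_V(\theta^*+\zeta)$, with Gaussian white noise of strength $s$, where
\[
s^2=\frac{\sigma^2}{n\ell^2}\sum_iW_{ib}^2,\qquad Es^2\le\frac{2\sigma^2}{\ell^2}.
\]
The same argument bounds the limiting coverage by $E\{1-\pi(R,s)\}/\alpha$. This gives (c) directly. It also gives (b), because $s\,t_d(R)\to0$ in probability.\qed

\end{document}
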